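\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Sharp mixing rates of SGLD and SGD in the small noise regime via weighted synchronous coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rate of geometric ergodicity of Stochastic Gradient Langevin Dynamics (SGLD) when the step size $\eta$ and the temperature $\beta^{-1}$ are both small, with no relation between them. This includes stochastic gradient descent (SGD) with discrete minibatch noise. The potential is dissipative, has Lipschitz batch gradients and has $m$ nondegenerate local minima. Its other critical points are strict saddles at which the minibatch noise has an unstable component. We prove that the transition operator, on a weighted H\"older space, has exactly $m$ eigenvalues exponentially close to $1$. Up to a factor depending only on $m$, their distances to the unit circle are reciprocals of mean hitting times. This gives matching bounds on the $W_1$ mixing time whenever there are fewer than $m$ ergodic measures. For a finite data set and finitely many critical points, at which the noise excites every Hessian eigenvector, we find the exact exponent of each distance as $\eta\to0$ with $\beta\eta\in(0,\infty]$ fixed. One-dimensional examples show that the minibatch can make SGLD exponentially faster, and also exponentially slower, than the Langevin diffusion.
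\end{abstract}

\section{Introduction}

Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT} adds Gaussian noise to each step of stochastic gradient descent (SGD). It is used both for sampling and for nonconvex optimization. The algorithm has two sources of randomness, the injected noise and the minibatch. We ask how fast it forgets its initial state when the second source cannot be neglected.

We start from the iteration. The potential is an average $U=\E_\xi U^\xi$ on $\R^d$. Typically $U=\frac1N\sum_{i}\ell_i$, and $U^\xi$ is the mean of the $\ell_i$ over a random batch $\xi\in\mathcal S$. With independent batches $\xi_n$ and independent standard Gaussian vectors $G_n$, SGLD is the Markov chain
\begin{equation}\label{sgld}
X_{n+1}=X_n-\eta\nabla U^{\xi_n}(X_n)+\sqrt{2\eta/\beta}\,G_n .
\end{equation}
We allow $\beta=\infty$, which is SGD. In one step the minibatch contributes a variance of order $\eta^2$, and the Gaussian term one of order $\eta/\beta$. Hence
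\[
\eps:=\eta+\beta^{-1}
\]
acts as the total temperature, and the minibatch is a small perturbation only if $\beta\eta\ll1$.

For strongly convex potentials, geometric ergodicity follows from synchronous coupling \cite{BDM,DDB}. For potentials that are strongly convex only outside a compact set, Li, Liu and Wang \cite{LLW} proved that SGLD contracts in $W_1$. They used reflection coupling \cite{Eb}; see also \cite{MMS}. Their paper is our starting point. In their proof the Gaussian noise does all the mixing, and the minibatch is an error to be controlled. As $\beta\to\infty$, both their rate and their admissible step size vanish faster than any power of $\beta^{-1}$. At low temperature this excludes the regime $\beta\eta\gtrsim1$, in which SGLD really differs from the Langevin diffusion.

Less is known at zero temperature. With a finite data set the kernel of SGD is atomic, so the minorization conditions used in \cite{YBVE} are not available. Shirokoff and Zaleski \cite{SZ} proved geometric convergence for separable nonconvex functions, using monotonicity in each coordinate. Escape times and spectral gaps have been studied for diffusion approximations of SGD \cite{HLLL,SSJ}. For the chain itself, Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM1,AIMM2} developed the large deviation theory of \cite{FW,Kifer}. Under everywhere nondegenerate noise they estimate invariant measures and the time needed to reach a global minimum. Such estimates do not show that the law of $X_n$ converges, or how fast. The link between small eigenvalues and transition times is known for finite chains \cite{Wen}, reversible diffusions \cite{HKS,BGK} and kernels with a positive density \cite{Ber}. To our knowledge it has not been established for SGD.

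We establish this link for small $\eps$, uniformly in the ratio of the two noises. We assume that $U$ is dissipative, that the batch gradients are Lipschitz, and that each critical point is either one of $m$ nondegenerate minima or a strict saddle excited by the minibatch noise. Theorem \ref{thm1} shows that the transition operator has exactly $m$ slow eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_m$, and that
\[
1-|\lambda_{\ell+1}|\asymp 1/T_\ell
\]
with constants depending only on $m$. Here $T_\ell$ is the worst mean time needed to reach the best chosen $\ell$ wells. For finite data, finitely many critical points and a stronger noise condition at those points, Theorem \ref{thm2} computes the limit of $\eta\log(1-|\lambda_{\ell+1}|)$ at fixed $\beta\eta$. If the batch gradients alone can steer all minima to one of them, the rate at a fixed small step stays bounded away from zero as $\beta\to\infty$ (Corollary \ref{cor}).

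There are two difficulties. First, there may be no Gaussian noise to reflect. We therefore return to synchronous coupling, and measure the distance between two nearby copies by
\[
|x-y|^\alpha\,\sqrt{1+|x|^2}\;e^{\theta V(x)/\eps},
\]
where $\alpha,\theta$ are small and $V$ is a deformation of $U$. Near a minimum the first factor contracts. Near a saddle it expands, but $V$ is so concave in the direction of the noise that the last factor decreases faster. Elsewhere the drift decreases the weight. Weighted contraction conditions go back to Steinsaltz \cite{St}, and the passage from local contraction to quasi-compactness on H\"older functions is classical \cite{HH,BM}. The point here is that the exponential weight varies much less than the inverse probability of leaving a well. This lets us count the eigenvalues.

Second, there is no reversibility and no Harnack inequality. We know the $m\times m$ matrix that governs the slow modes only up to an additive error, which can be far larger than the spectral gap. However, the same error bound holds for all powers of this matrix. That is enough to locate each eigenvalue on its own time scale.

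Section \ref{sec2} states the assumptions and results. Section \ref{sec3} proves Theorem \ref{thm1}. Section \ref{sec4} treats finite data sets and gives examples. Three auxiliary lemmas are proved in Appendix \ref{app}.

\section{Assumptions and main results}\label{sec2}

\subsection{Strict saddle assumption}

Write $\jp x=\sqrt{1+|x|^2}$ and $\Sigma(x)=\E[\nabla U^\xi(x)\nabla U^\xi(x)^T]$. At a critical point of $U$, the matrix $\Sigma$ is the covariance of the minibatch noise.

\begin{assumption}\label{ass1}
$U\in C^3(\R^d)$, $\E\nabla U^\xi=\nabla U$, and the following hold for some $\kappa,K>0$.
\begin{enumerate}[(a)]
\item (dissipativity) $x\cdot\nabla U(x)\ge\kappa|x|^2-K$ for all $x$.
\item (uniform-in-batch Lipschitz) $|\nabla U^\xi(x)-\nabla U^\xi(y)|\le K|x-y|$ and $|\nabla U^\xi(0)|\le K$ for all $x,y,\xi$.
\item (excited strict saddles) At each critical point $z$, either $\nabla^2U(z)$ is positive definite, or it has an eigenvector $e$ with negative eigenvalue and $e^T\Sigma(z)e>0$.
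\end{enumerate}
\end{assumption}

Condition (b) is taken from \cite{LLW}, and (a) is weaker than the convexity at infinity assumed there. Condition (c) is the usual hypothesis for avoiding saddles \cite{BD,GHJY}. It allows continua of saddles and noise of rank one.

By (a) the critical set is compact, and by (c) the local minima cannot accumulate. Call them $z_1,\dots,z_m$. Fix $\kappa_0>0$ and $\delta\in(0,1]$ such that the open balls $B(z_j,4\delta)$ are disjoint and $\nabla^2U\succeq\kappa_0I$ on them. Put $B_j=B(z_j,\delta)$, $B_J=\bigcup_{j\in J}B_j$ and $B=\bigcup_jB_j$.

\subsection{The rate of geometric ergodicity}

Let $\tau_J=\inf\{n\ge0:X_n\in B_J\}$, and define
\begin{equation}\label{Tl}
T_\ell=\min_{|J|=\ell}\ \sup_{x\in B}\E_x\tau_J,\qquad 1\le\ell\le m .
\end{equation}
Then $\infty\ge T_1\ge\dots\ge T_m=0$. The transition operator $Pf(x)=\E_xf(X_1)$ will act on the Banach space $\mathcal B_\alpha$ of complex functions with finite norm
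\[
\|f\|=|f|_0+[f],\qquad |f|_0=\sup_x\frac{|f(x)|}{\jp x},\qquad [f]=\sup_{0<|x-y|\le\delta}\frac{|f(x)-f(y)|}{\jp x|x-y|^\alpha}.
\]

\begin{theorem}[Slow spectrum and mixing time]\label{thm1}
Suppose Assumption \ref{ass1} holds. There are $\alpha\in(0,1)$ and $\eps_0,c,C>0$, independent of $\eta$ and $\beta$, and $C_m$ depending only on $m$, such that the following hold for all $\eta>0$ and $\beta\in(0,\infty]$ with $\eps\le\eps_0$.
\begin{enumerate}[(a)]
\item The spectrum of $P$ on $\mathcal B_\alpha$ outside the disc $\{|\lambda|\le e^{-c\eta}\}$ consists of exactly $m$ eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_m$, counted with algebraic multiplicity and ordered by nonincreasing modulus. They satisfy
\[
|1-\lambda_j|\le\eta e^{-c/\eps},\qquad |1-\lambda_j|\le C_m(1-|\lambda_j|).
\]
\item For $1\le\ell<m$, with the convention $1/\infty=0$,
\[
\frac1{C_mT_\ell}\le1-|\lambda_{\ell+1}|\le\frac{C_m}{T_\ell}.
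\]
\item The number of ergodic invariant measures is $k=\min\{\ell:T_\ell<\infty\}$. For each law $\nu$ with finite first moment there is an invariant law $\nu P^\infty$ with
\begin{equation}\label{W1}
W_1(\nu P^n,\nu P^\infty)\le C\exp\Big(-\frac{cn}{T_k+(\eps\eta)^{-1}}\Big)\int\jp x\,d\nu .
\end{equation}
If $k<m$, then $\max_iW_1(\delta_{z_i}P^n,\delta_{z_i}P^\infty)\ge c$ for all $n\le cT_k$.
\end{enumerate}
\end{theorem}

If $k<m$, parts (a) and (b) give $T_k\gg(\eps\eta)^{-1}$, so the mixing time is of the exact order $T_k$. If $\beta<\infty$, the kernel has a positive density and $k=1$. For SGD one can have $k>1$ \cite{SZ}. The constants other than $C_m$ depend on the family $(U^\xi)$, on $\delta$ and on the dimension.

\subsection{The exact exponent}

\begin{assumption}\label{ass2}
\begin{enumerate}[(a)]
\item $\mathcal S$ is finite, and each batch $\xi$ has probability $\bar w_\xi>0$.
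\item $U$ has finitely many critical points. At each of them, $e^T\Sigma e>0$ for every eigenvector $e$ of $\nabla^2U$.
\end{enumerate}
\end{assumption}

\begin{remark}
The conditions at critical points are generic. Suppose there are $N>d$ losses of class $C^3$, the batch is a uniform subset of fixed size less than $N$, and Assumption \ref{ass1}(a),(b) hold. Replace $\ell_i(x)$ by $\ell_i(x)+a_i\cdot x$. By Sard's theorem, all critical points are nondegenerate for almost every value of $\sum_ia_i$. Given this sum, the gradients of the losses span $\R^d$ at each critical point for almost every choice of the $a_i$. So both assumptions hold for almost every $(a_1,\dots,a_N)$.
\end{remark}

Fix $\vartheta\in[0,\infty)$ and let $\beta^{-1}=\vartheta\eta$. A \emph{control} on $[0,t_0]$ consists of measurable probability vectors $w(t)$ on $\mathcal S$ and a function $u\in L^2([0,t_0];\R^d)$. Its path and its cost are given by
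\begin{equation}\label{control}
\dot x=-\sum_\xi w_\xi\nabla U^\xi(x)+\sqrt{2\vartheta}\,u,\qquad
\int_0^{t_0}\Big(\sum_\xi w_\xi\log\frac{w_\xi}{\bar w_\xi}+\frac{|u|^2}2\Big)dt .
\end{equation}
Let $\mathcal I(x,y)\in[0,\infty]$ be the infimum of the costs of controls, of any duration, that lead from $x$ to $y$. Put $v_{ij}=\mathcal I(z_i,z_j)$.

A \emph{forest rooted at} $J\subset\{1,\dots,m\}$ assigns one arrow $i\to j$ to each $i\notin J$, without creating cycles. Its cost is the sum of $v_{ij}$ over its arrows. Let $F(J)$ be the least such cost, and let $F_\ell=\min_{|J|=\ell}F(J)$. Define $\Delta_\ell=F_\ell-F_{\ell+1}$ if $F_\ell<\infty$, and $\Delta_\ell=\infty$ otherwise.

\begin{theorem}[Arrhenius law for SGLD and SGD]\label{thm2}
Suppose Assumptions \ref{ass1} and \ref{ass2} hold, and let $\beta^{-1}=\vartheta\eta$ with $\vartheta\in[0,\infty)$ fixed. Then for $1\le\ell<m$,
\[
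\lim_{\eta\to0}\eta\log\frac1{1-|\lambda_{\ell+1}|}=\lim_{\eta\to0}\eta\log T_\ell=\Delta_\ell .
\]
In particular, if $m\ge2$ and $F_1<\infty$, then the invariant measure is unique for small $\eta$, and the mixing time is $e^{(\Delta_1+o(1))/\eta}$.
\end{theorem}

For finite matrices this forest formula is due to Wentzell \cite{Wen}. The next result has no counterpart for the Langevin diffusion, whose spectral gap vanishes as $\beta\to\infty$ when $m\ge2$.

\begin{corollary}[Ergodicity uniformly in the temperature]\label{cor}
Suppose Assumptions \ref{ass1} and \ref{ass2}(a) hold. Suppose that for $\vartheta=0$ there is $j$ with $v_{ij}<\infty$ for all $i$. Then there are $\eta_0,\beta_0,C$ such that for all $\eta\le\eta_0$ and all $\beta\in[\beta_0,\infty]$ the chain has a unique invariant measure $\tilde\pi$, and
\[
W_1(\nu P^n,\tilde\pi)\le C\exp\big(-ne^{-C/\eta}\big)\int\jp x\,d\nu .
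\]
\end{corollary}

\section{Proof of Theorem \ref{thm1}}\label{sec3}

Write $g=\nabla U$, $g^\xi=\nabla U^\xi$ and $H=\nabla^2U$. The constants $c,C$, and those implied by $O(\cdot)$, never depend on $\eta$, $\beta$ or $n$. We always take $\eps$ sufficiently small.

\subsection{Weighted synchronous coupling for SGLD}

Let $X_n,Y_n$ solve \eqref{sgld} from $x,y$ with the same $\xi_n$ and $G_n$. The weight is built from the following function.

\begin{lemma}\label{lemV}
Let $M_0>0$, and let $B(0,R)$ contain all critical points. There is a nonnegative $V\in C^2(\R^d)$, constant outside a compact set, such that:
\begin{enumerate}[(i)]
\item $\nabla V\cdot g\ge|g|^2/2$ on $B(0,R)$, and $\nabla V\cdot g\ge c|\nabla V|^2$ on $\R^d$;
\item $\nabla^2V(z_j)\preceq(K+1)I$ for every $j$;
\item $\frac12\tr(\Sigma\nabla^2V)\le-M_0$ and $\Delta V\le-M_0$ at all other critical points.
\end{enumerate}
\end{lemma}

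\begin{proposition}\label{propW}
There are such a function $V$ and a constant $b\ge2/\kappa_0$ with the following property. Let $\theta>0$ be sufficiently small, and put $\alpha=b\theta$ and $\Lambda(x)=\jp xe^{\theta V(x)/\eps}$. Then for $\eps$ small enough, depending on $\theta$,
\begin{align}
\E\big[|X_1-Y_1|^\alpha\Lambda(X_1)\big]&\le e^{-\theta\eta}|x-y|^\alpha\Lambda(x)&&\text{if }|x-y|\le\delta,\label{two}\\
\E\Lambda(X_1)&\le e^{-\theta\eta}\Lambda(x)&&\text{if }x\notin\textstyle\bigcup_jB(z_j,\delta/4).\label{one}
\end{align}
\end{proposition}

\begin{lemma}\label{lemtrap}
We have $\E_x\jp{X_n}^2\le e^{-\kappa\eta n}\jp x^2+C$. Moreover, there is $c_0>0$ such that for $r\in\{\delta/4,\delta\}$ and $|x-z_j|\le r$,
\[
\PP_x\Big(\max_{q\le n}|X_q-z_j|\ge2r\Big)\le(1+C\eta n)e^{-c_0/\eps}.
\]
\end{lemma}

Neither $V$ nor $c_0$ depends on $\theta$. We now fix $\theta$ so small that Proposition \ref{propW} applies, $\alpha<1$, $\theta\le\kappa/2$ and $\theta\sup V\le c_0/50$. Set
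\[
\omega=e^{-c_0/(50\eps)},\qquad L=\Big\lceil\frac{c_0}{\theta\eps\eta}\Big\rceil,\qquad n_*=\Big\lfloor\frac1{\eta\omega}\Big\rfloor .
\]
Then
\begin{equation}\label{par}
\jp x\le\Lambda(x)\le\omega^{-1}\jp x,\qquad e^{-\theta\eta L}\le\omega^{50},\qquad 3L\le n_* .
\end{equation}
For $n\le n_*$, the exit probability in Lemma \ref{lemtrap} is $O(\omega^{49})$.

\subsection{The slow spectrum and the mixing time}

Let $B^\circ=\bigcup_jB(z_j,\delta/2)$ and $\chi_j(x)=\min\{1,(2-2|x-z_j|/\delta)_+\}$. We use the maximum norm on $\mathbb C^m$ and the induced matrix norm, and we write $|f|_*=\max_i|f(z_i)|$. The proof rests on three statements.

\begin{lemma}\label{lemE}
For $f\in\mathcal B_\alpha$,
\begin{align}
&|P^nf|_0\le C|f|_0,\quad[P^nf]\le\omega^{-1}\big(e^{-\theta\eta n}[f]+C|f|_0\big)&&(n\ge0),\label{E1}\\
&\E_x[\jp{X_n};X_n\notin B^\circ]\le C\omega^{24}\jp x&&(n\ge L,\text{ or }x=z_i\text{ and }n\ge0),\label{E2}\\
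&|P^nf(x)-P^nf(z_j)|\le C\omega^{23}\|f\|&&(n\ge L,\ x\in B_j).\label{E3}
\end{align}
\end{lemma}

Iterating \eqref{E2} gives, for $x\in B$ and $n\ge L$,
\begin{equation}\label{return}
\PP_x(X_n,X_{2n},\dots,X_{qn}\notin B)\le C(C\omega^{24})^q .
\end{equation}
So the first positive multiple of $n$ at which the chain is back in $B$ has mean at most $2n$.

\begin{proposition}\label{propS}
There is a projection $\Pi$ on $\mathcal B_\alpha$ that commutes with $P$, has an $m$-dimensional range $E$, and satisfies
\begin{equation}\label{S1}
\|P^n(I-\Pi)\|\le e^{C/\eps-c\eta n}.
\end{equation}
The map $f\mapsto(f(z_i))_i$ is an isomorphism from $E$ to $\mathbb C^m$. For $f\in E$,
\begin{equation}\label{S2}
|f(x)|\le(1+C\omega^7\jp x)|f|_*\ \text{ on }\R^d,\qquad |f(x)-f(z_j)|\le C\omega^7|f|_*\ \text{ on }B_j .
\end{equation}
The matrix $M$ of $P|_E$ in these coordinates satisfies
\begin{equation}\label{S3}
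(M^n)_{ij}=P^n\chi_j(z_i)+O(\omega^7)\qquad\text{uniformly in }n\ge0 .
\end{equation}
\end{proposition}

\begin{lemma}\label{lemM}
For $m\ge2$ there is $\gamma=\gamma(m)\in(0,1)$ with the following property. Let every power of a complex $m\times m$ matrix $A$ lie within $\gamma$ of some stochastic matrix.
\begin{enumerate}[(i)]
\item If $\|A-I\|\le\gamma$, each eigenvalue satisfies $\gamma|1-\lambda|\le1-|\lambda|$.
\item If all eigenvalues on an invariant subspace lie within $\gamma$ of $1$, then $|Av-v|\le|v|/20$ on that subspace.
\item If $1\le\ell<m$ and at least $m-\ell$ eigenvalues have modulus at most $\gamma$, there is $J$ with $|J|=\ell$ such that $\max_{1\le q\le m}\operatorname{Re}\sum_{j\in J}(A^q)_{ij}\ge\gamma$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{S3} and \eqref{E2}, every power of $M$ is within $O(\omega^7)$ of a stochastic matrix. Thus $\|M^n\|\le2$, and for $m\ge2$ Lemma \ref{lemM} applies to every power of $M$. By Lemma \ref{lemtrap},
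\begin{equation}\label{nearI}
M^n=I+O(\omega^7)\qquad(n\le n_*).
\end{equation}

\emph{Part (a).} By \eqref{S1}, the spectral radius of $P$ on $\ker\Pi$ is at most $e^{-c\eta}$, and the constants belong to $E$. If $\lambda$ is an eigenvalue of $M$, then $|\lambda^n-1|\le C\omega^7$ for all $n\le n_*$. By induction the principal logarithms satisfy $\log\lambda^n=n\log\lambda$ in this range. Hence $|\log\lambda|\le C\omega^7/n_*$, and so $|1-\lambda|\le\eta\omega$. The other inequality is Lemma \ref{lemM}(i), and is trivial if $m=1$.

\emph{Part (b), lower bound.} Put $s=1-|\lambda_{\ell+1}|$. We may assume $T_\ell<\infty$; note that $T_\ell\ge1$. Let $J$ attain the minimum in \eqref{Tl}, and let $n=\lceil2T_\ell\rceil$. Then $\PP_{z_i}(\tau_J>n)\le1/2$ for every $i$.

Suppose that $ns\le\gamma^2$. Then $|1-\lambda_j^q|\le n|1-\lambda_j|\le\gamma$ for $j\le\ell+1$ and $q\le n$. Triangularizing $M$ gives an invariant subspace $E'\subset E$ of dimension $\ell+1$ with eigenvalues $\lambda_1,\dots,\lambda_{\ell+1}$. By dimension count, there are $f\in E'$ and $i$ such that $f(z_j)=0$ for $j\in J$ and $|f|_*=|f(z_i)|=1$. Lemma \ref{lemM}(ii) gives $|P^qf-f|_*\le1/20$ for all $q\le n$. By the strong Markov property and \eqref{S2},
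\[
\frac{19}{20}\le|P^nf(z_i)|\le\E_{z_i}\big[|P^{n-\tau_J}f(X_{\tau_J})|;\tau_J\le n\big]+\E_{z_i}\big[|f(X_n)|;\tau_J>n\big]\le\frac1{20}+\frac12+C\omega^7 .
\]
This is false. Therefore $s\ge\gamma^2/(3T_\ell)$.

\emph{Part (b), upper bound.} We may assume $s>0$. Let $n_0$ be the least multiple of $L$ with $e^{-sn_0}\le\gamma$. Since $L\le1/(\eta\omega)\le1/s$, we have $n_0\le C_m/s$. Apply Lemma \ref{lemM}(iii) to $M^{n_0}$, and then use \eqref{S3} and \eqref{E3}. We obtain $J$ with $|J|=\ell$ such that
\[
\PP_x(X_{qn_0}\in B_J\text{ for some }1\le q\le m)\ge\gamma/2\qquad(x\in B).
\]
Cut the trajectory at those multiples of $mn_0$ at which it lies in $B$. Given the past, each piece contains such a visit with probability at least $\gamma/2$, and has mean length at most $2mn_0$ by \eqref{return}. Let $\tilde\tau_J$ be the first multiple of $L$ at which the chain is in $B_J$. Then $\E_x\tilde\tau_J\le4mn_0/\gamma$ on $B$. Define $\tilde T_\ell$ by \eqref{Tl} with $\tilde\tau_J$ in place of $\tau_J$. We have shown that
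\begin{equation}\label{sandwich}
\frac1{C_ms}\le T_\ell\le\tilde T_\ell\le\frac{C_m}s .
\end{equation}

\emph{Part (c).} By (a) and (b), the eigenvalue $1$ has multiplicity $k$, and the other eigenvalues have smaller modulus. It is semisimple because $M$ is power bounded. So $P^n$ converges in norm to a projection $P^\infty$ of rank $k$, and $M^n\to M^\infty$.

By the moment bound and the Feller property, $\nu P^n$ converges weakly to an invariant law $\nu P^\infty$. The laws $\delta_xP^\infty$ span a space of dimension $k$, and every invariant law is a mixture of them. Distinct ergodic laws are mutually singular, and every invariant law is a mixture of ergodic ones. Hence there are exactly $k$ ergodic laws.

Let $k<m$ and $s=1-|\lambda_{k+1}|$. Put $A=M^{\lceil a/s\rceil}-M^\infty$ with $a>0$. Its powers have norm at most $4$, and its eigenvalues have modulus at most $e^{-a}$. The Cayley--Hamilton theorem gives $\|A^m\|\le4((1+e^{-a})^m-1)$, which is at most $1/2$ for a suitable $a=a(m)$. Thus $\|M^n-M^\infty\|\le Ce^{-csn}$. If $k=m$, then $M=M^\infty=I$.

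By \eqref{nearI}, \eqref{E1} and \eqref{S1}, we have $|\Pi f|_*\le2|P^{n_*}\Pi f|_*\le C\|f\|$. Combining these bounds with \eqref{S2}, \eqref{S1} and the first part of \eqref{E1}, we get
\[
|P^nf-P^\infty f|_0\le C\|f\|\big(e^{-csn}\mathbf 1_{\{k<m\}}+\min\{1,e^{C/\eps-c\eta n}\}\big).
\]
Since $\min\{1,y\}\le y^\eps$, the last term is at most $Ce^{-c\eps\eta n}$. A $1$-Lipschitz function with $f(0)=0$ has $\|f\|\le2$. So \eqref{W1} follows from (b) and Kantorovich duality.

Finally, let $k<m$ and $n\le1/(2s)$. Then $\|M^n-M^\infty\|\ge(1-s)^n\ge1/2$. By \eqref{S3}, $|P^n\chi_j(z_i)-P^\infty\chi_j(z_i)|\ge1/(4m)$ for some $i,j$. As $\chi_j$ is $(2/\delta)$-Lipschitz, this proves the lower bound.
\end{proof}

\subsection{Propositions and lemmas used in the proof of Theorem \ref{thm1}}

Let $D=X_1-x=-\eta g^\xi(x)+\sqrt{2\eta/\beta}\,G$. If $h\in C^2$ satisfies $|\nabla h|\le C\jp x^{-1}$ and $\|\nabla^2h\|\le C\jp x^{-2}$, then for all $x$,
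\begin{equation}\label{taylor}
\begin{gathered}
|h(x+D)-h(x)|\le C\big(\eta+\sqrt{\eta/\beta}\,|G|\big),\\
|h(x+D)-h(x)-\nabla h(x)\cdot D|\le C\eta\eps(1+|G|^2).
\end{gathered}
\end{equation}
To see this, first move to $x'=x-\eta g^\xi(x)$. This segment has length at most $2K\eta\jp x$, and $\jp\cdot\ge\jp x/2$ along it. So $h$ and $\nabla h$ change by $O(\eta)$, and the Taylor remainder is $O(\eta^2)$. Then add the Gaussian term, using that $\nabla h$ and $\nabla^2h$ are bounded.

\begin{proof}[Proof of Proposition \ref{propW}]
Put
\[
C_0=(K+1)\max\{d,\max_j\tr\Sigma(z_j)\},\qquad b=(C_0+3)/\kappa_0,\qquad M_0=bK+3 .
\]
Choose $R$ such that $x\cdot g(x)/\jp x^2\ge\kappa/2$ for $|x|\ge R$, and take $V$ from Lemma \ref{lemV}. In this proof $\theta,\alpha\le1$, and $C$ does not depend on $\theta$.

Define $\Gamma(x)=(\eta\eps)^{-1}\E[V(x+D)-V(x)-\nabla V(x)\cdot D]$. By \eqref{taylor}, $|\Gamma|\le C$. We have $\E DD^T=\eta^2\Sigma(x)+2\eta\beta^{-1}I$, and $|D|\le C\sqrt{\eta\eps}(1+|G|)$ for bounded $x$. Since $\nabla^2V$ is uniformly continuous,
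\begin{equation}\label{Gamma}
\Gamma(x)=\frac\eta\eps\cdot\frac12\tr(\Sigma\nabla^2V)(x)+\frac{\beta^{-1}}\eps\,\Delta V(x)+o(1)
\end{equation}
as $\eps\to0$, uniformly on $B(0,R)$. The coefficients $\eta/\eps$ and $\beta^{-1}/\eps$ sum to one. This is why the ratio of the two noises plays no role.

For $x\ne y$ let $a^\xi=(x-y)\cdot(g^\xi(x)-g^\xi(y))/|x-y|^2\in[-K,K]$ and $a=\E a^\xi$. Then $|X_1-Y_1|^2\le|x-y|^2\exp(-2\eta a^\xi+\eta^2K^2)$. Hence the left side of \eqref{two} is at most $|x-y|^\alpha\Lambda(x)\,\E e^\Xi$, where
\[
\Xi=-\alpha\eta a^\xi+\tfrac12\alpha\eta^2K^2+\frac\theta\eps\big(V(x+D)-V(x)\big)+\log\frac{\jp{x+D}}{\jp x}.
\]
Apply \eqref{taylor} to $V$ and to $\log\jp\cdot$. Since $\sqrt{\eta/\beta}\le\eps$, we get $|\Xi|\le C(1+|G|)$ and
\[
\Xi=\frac\theta\eps\nabla V(x)\cdot D+O\big(\sqrt{\eta\eps}(1+|G|^2)\big).
\]
As $\nabla V$ has compact support, $\E[\Xi^2e^{|\Xi|}]\le C\eta(\theta^2|\nabla V|^2/\eps+\eps)$. Now use $e^\Xi\le1+\Xi+\Xi^2e^{|\Xi|}$. For small $\theta$, Lemma \ref{lemV}(i) absorbs the term with $\theta^2$. We obtain $\E e^\Xi\le1+\eta\varrho$, where
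\[
\varrho=-b\theta a-\frac\theta{2\eps}\nabla V\cdot g+\theta\Gamma-\frac{x\cdot g}{\jp x^2}+C\eps .
\]
It remains to show that $\varrho\le-\theta$. Recall that $\nabla V\cdot g\ge0$ everywhere.

If $|x|\ge R$, then $\varrho\le C\theta-\kappa/2+C\eps\le-\theta$ for small $\theta$ and $\eps$. Fix such a $\theta$.

Next let $x$ be at distance less than $r_0$ from the critical set. We choose $r_0\le\delta/4$ so small that such points lie in $B(0,R)$ and satisfy $|x\cdot g|\le\theta/2$. By \eqref{Gamma}, we can also arrange that $\Gamma\le C_0+1$ near a minimum and $\Gamma\le-M_0+1$ near a saddle, for small $\eps$. Near a minimum $a\ge\kappa_0$, and near a saddle $a\ge-K$. In both cases the choice of $b$ and $M_0$ gives $\varrho\le-3\theta/2+C\eps\le-\theta$.

On the rest of $B(0,R)$ we have $|g|\ge c(\theta)>0$. There $\varrho\le C-\theta c(\theta)^2/(4\eps)\le-\theta$.

This proves \eqref{two}. The same computation with $\alpha=0$ proves \eqref{one}, since the case of a nearby minimum does not occur.
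\end{proof}

\begin{proof}[Proof of Lemma \ref{lemE}]
The first part of \eqref{E1} follows from the moment bound. Let $Z_n=X_n-Y_n$ with $|Z_0|\le\delta$, and let $\sigma$ be the first time at which $|Z_n|>\delta$. By \eqref{two}, the process $e^{\theta\eta n}|Z_n|^\alpha\Lambda(X_n)$ stopped at $\sigma$ is a supermartingale. Also $\delta<|Z_\sigma|\le2\delta$. The strong Markov property gives
\begin{align*}
|P^nf(x)-P^nf(y)|&\le[f]\,\E\big[|Z_n|^\alpha\jp{X_n};\sigma>n\big]+C|f|_0\,\E\big[\jp{X_\sigma};\sigma\le n\big]\\
&\le\big(e^{-\theta\eta n}[f]+C\delta^{-\alpha}|f|_0\big)|x-y|^\alpha\Lambda(x).
\end{align*}
With \eqref{par} this proves \eqref{E1}. In particular $\|P^n\|\le C\omega^{-1}$.

By \eqref{one}, the chain avoids $\bigcup_jB(z_j,\delta/4)$ up to time $L$ with probability at most $e^{-\theta\eta L}\Lambda(x)\le\omega^{49}\jp x$. Lemma \ref{lemtrap} then gives $\PP_x(X_L\notin B^\circ)\le C\omega^{49}\jp x$. By the Cauchy--Schwarz inequality and the moment bound,
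\[
\E_x[\jp{X_L};X_L\notin B^\circ]\le(\omega^{50}\jp x+C)\min\{1,C\omega^{49}\jp x\}^{1/2}\le C\omega^{24}\jp x .
\]
For $n>L$, apply this at time $n-L$. For $x=z_i$ and $n<L$, use Lemma \ref{lemtrap} and Cauchy--Schwarz directly. This proves \eqref{E2}.

Finally take $x\in B_j$ and $y=z_j$. Let $\Omega$ be the event that both copies stay in $B(z_j,2\delta)$ up to time $L$. Then $\PP(\Omega^c)\le C\omega^{49}$. In this ball, one step multiplies the mean of $|Z|^2$ by at most $1-2\kappa_0\eta+K^2\eta^2\le e^{-\kappa_0\eta}$. By Jensen's inequality and $\alpha\kappa_0/2\ge\theta$, we get $\E[|Z_L|^\alpha;\Omega]\le\omega^{50}$. On $\Omega$ we have $|f(X_L)-f(Y_L)|\le C\|f\||Z_L|^\alpha$, and on $\Omega^c$ we use Cauchy--Schwarz. Thus $|P^Lf(x)-P^Lf(z_j)|\le C\omega^{24}\|f\|$. Replacing $f$ by $P^{n-L}f$ gives \eqref{E3}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propS}]
Put $h_j=P^{2L}\chi_j$. Define $\mathsf A:\mathbb C^m\to\mathcal B_\alpha$ and $\mathsf S:\mathcal B_\alpha\to\mathbb C^m$ by
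\[
\mathsf Av=\sum_jv_jh_j,\qquad\mathsf Sf=(P^Lf(z_i))_i .
\]
Then $\|\mathsf A\|\le C\omega^{-1}$ and $\|\mathsf S\|\le C$. Lemma \ref{lemtrap} gives $\mathsf{SA}=I+O(\omega^{49})$ and $h_j(z_i)=\delta_{ij}+O(\omega^{49})$.

We first show that $P^{3L}$ is close to $\mathsf{AS}$. Let $\|f\|\le1$ and $u=P^Lf-\sum_jP^Lf(z_j)\chi_j$, so that $P^{2L}u=(P^{3L}-\mathsf{AS})f$. We have $|u|_0\le C$ and $\|u\|\le C\omega^{-1}$, and \eqref{E3} gives $|u|\le C\omega^{23}$ on $B^\circ$. So $|P^Lu|_0\le C\omega^{23}$ by \eqref{E2}, while $[P^Lu]\le C\omega^{-2}$. One more application of \eqref{E1} yields
\begin{equation}\label{rank}
\|P^{3L}-\mathsf{AS}\|\le C\omega^{22}.
\end{equation}

Suppose $|\zeta|\ge\omega^{10}$ and $|\zeta-1|\ge\omega^{10}$. One of these two numbers is at least $1/2$. Hence
\[
(\zeta-\mathsf{AS})^{-1}=\zeta^{-1}\big(I+\mathsf A(\zeta-\mathsf{SA})^{-1}\mathsf S\big)
\]
has norm at most $C\omega^{-11}$. By \eqref{rank} and a Neumann series, the same resolvent bound holds for every operator on the segment from $\mathsf{AS}$ to $P^{3L}$. Let $\Pi$ be the Riesz projection of $P^{3L}$ for the circle $|\zeta-1|=\omega^{10}$. It commutes with $P$. The rank of the Riesz projection is constant along the segment. It equals $m$ at $\mathsf{AS}$, whose nonzero eigenvalues are those of $\mathsf{SA}$, with the same multiplicities.

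Integration over $|\zeta|=\omega^{10}$ gives $\|P^{3Lq}(I-\Pi)\|\le C\omega^{10q-1}$ for $q\ge0$. Since $\|P^n\|\le C\omega^{-1}$ and $\omega^{10/(3L)}\le e^{-\theta\eta/30}$, this proves \eqref{S1}.

Integration over the other circle gives $\|(P^{3L}-I)\Pi\|\le C\omega^9$. So every $f\in E$ satisfies $\|f-\mathsf{AS}f\|\le C\omega^9\|f\|$. It follows that $\|f\|\le C\omega^{-1}|\mathsf Sf|$, and then that $\|f-\mathsf{AS}f\|\le C\omega^8|\mathsf Sf|$. Evaluation at $z_i$ gives $f(z_i)=(\mathsf Sf)_i+O(\omega^8|\mathsf Sf|)$. Consequently $|\mathsf Sf|\le2|f|_*$ and
\[
\Big\|f-\sum_jf(z_j)h_j\Big\|\le C\omega^7|f|_* .
\]
Thus evaluation at the minima is injective on $E$, hence bijective. We have $h_j\ge0$ and $\sum_jh_j\le1$, and $h_j=\delta_{ij}+O(\omega^{23})$ on $B_i$ by \eqref{E3}. This gives \eqref{S2}.

By \eqref{S2}, the function $|f-\sum_jf(z_j)\chi_j|$ is at most $C\omega^7|f|_*$ on $B^\circ$, and at most $C\jp x|f|_*$ elsewhere. Apply $P^n$ at $z_i$ and use \eqref{E2} to obtain \eqref{S3}.
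\end{proof}

\section{Finite data case}\label{sec4}

By \eqref{sandwich}, Theorem \ref{thm2} reduces to an estimate of hitting times. For that we follow the method of Freidlin and Wentzell \cite[Chapter 6]{FW}; compare \cite{Kifer,AIMM2}.

\subsection{Proofs of Theorem \ref{thm2} and Corollary \ref{cor}}

\begin{lemma}\label{lemLDP}
Let $\mathcal S$ be finite and $\beta^{-1}=\vartheta\eta$, and let $x_\eta\to x$ as $\eta\to0$. The polygonal path $t\mapsto X_{t/\eta}$ started at $x_\eta$ satisfies a large deviation principle in $C([0,t_0];\R^d)$ with speed $1/\eta$. The rate of a path is the least cost of a control that produces it from $x$.
\end{lemma}

\begin{proof}
Let $a_\xi(t)$ and $b(t)$ interpolate $\eta\,\#\{q<n:\xi_q=\xi\}$ and $\sqrt{2\eta/\beta}\sum_{q<n}G_q$ linearly between the times $t=n\eta$. The path is the solution $\Phi_\eta(x_\eta,a,b)$ of
\[
x(t)=x_\eta-\sum_\xi\int_0^tg^\xi\big(x(\eta\lfloor t'/\eta\rfloor)\big)\,da_\xi(t')+b(t).
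\]
Consider all inputs in which $b$ is continuous and vanishes at $0$, and the $a_\xi$ are nonnegative and nondecreasing with sum $t$. Let $\Phi_0$ be the solution map without rounding. In the uniform norm,
\begin{equation}\label{cont}
(x_\eta,a^\eta,b^\eta)\to(x,a,b)\quad\Longrightarrow\quad\Phi_\eta(x_\eta,a^\eta,b^\eta)\to\Phi_0(x,a,b).
\end{equation}
Indeed, the solutions are bounded and equicontinuous by Gr\"onwall's inequality, the derivatives $\dot a^\eta$ converge weak-$*$, and the limit equation has a unique solution.

Mogulskii's theorem \cite[Theorem 5.1.2]{DZ} applies to sums of i.i.d.\ vectors with all exponential moments. It gives a large deviation principle for $(a,b)$. The good rate function is the least cost \eqref{control} with $w=\dot a$ and $\sqrt{2\vartheta}\,u=\dot b$. If an input is mapped by $\Phi_0$ into an open set, then by \eqref{cont} a neighborhood of it is mapped there by $\Phi_\eta$ for small $\eta$. This transfers the lower bound. Applied to a compact level set and the complement of a closed set, it transfers the upper bound.
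\end{proof}

For $X_0\in B$, let $\hat X_0,\hat X_1,\dots$ be the successive terms of $X_0,X_L,X_{2L},\dots$ that lie in $B$.

\begin{lemma}\label{lemrates}
Under the hypotheses of Theorem \ref{thm2}, there is a function $e(\delta)$, tending to $0$ as $\delta\to0$, such that for small $\delta$ and $i\ne j$,
\begin{align*}
\liminf_{\eta\to0}\eta\log\inf_{x\in B_i}\PP_x(\hat X_1\in B_j)&\ge-v_{ij},\\
\limsup_{\eta\to0}\eta\log\sup_{x\in B_i}\PP_x(\hat X_1\in B_j)&\le-v_{ij}+e(\delta).
\end{align*}
\end{lemma}

\begin{proof}
Uniformity in the starting point comes from applying Lemma \ref{lemLDP} along convergent subsequences.

\emph{Lower bound.} Assume $v_{ij}<\infty$, and take an almost optimal control from $z_i$ to $z_j$. Precede it by a long stretch of gradient flow, which costs nothing, and follow it by one more unit of gradient flow. From every $x\in\overline{B_i}$, the resulting path spends its last unit of time in $B(z_j,\delta/4)$. This is an open condition on paths, so Lemma \ref{lemLDP} bounds its probability from below. By Lemma \ref{lemtrap}, the chain then stays in $B_j$ until time $L$ with probability at least $1/2$.

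\emph{Upper bound.} Let $y_1,\dots,y_Q$ be all the critical points. Let $O_r$ be the closed ball of radius $\delta$ about $y_r$, and $O=\bigcup_rO_r$. These balls are disjoint for small $\delta$. We claim that
\begin{equation}\label{cheap}
e_0(\delta):=\max_r\sup_{x,x'\in O_r}\mathcal I(x,x')\to0\qquad(\delta\to0).
\end{equation}
Near $y=y_r$, use $u=0$ and $w_\xi=\bar w_\xi(1+\phi(t)\cdot g^\xi(y))$ with small $\phi(t)\in\R^d$. The linearized equation is $\dot x=-H(y)x-\Sigma(y)\phi$. Assumption \ref{ass2}(b) is the Hautus criterion for its controllability \cite{So}. By the implicit function theorem, any two points near $y$ are joined in unit time by a uniformly small $\phi$. This proves \eqref{cheap}.

Next let $h=\log(1+U-\min U)$. Since $1+U-\min U\asymp\jp x^2$, the bounds \eqref{taylor} apply to $h$, and $\nabla h\cdot g\ge c$ outside $O$. The variable $\Xi=(h(X_1)-h(x))/\eta$ therefore satisfies $|\Xi|\le C(1+|G|)$ everywhere, and $\E\Xi\le-c/2$ outside $O$. So $\E e^{a\Xi}\le e^{-c'}$ outside $O$, for some small $a,c'>0$. It follows that
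\[
\PP_x(X_1,\dots,X_n\notin O)\le e^{C/\eta-c'n}\qquad(x\in O).
\]
Let $p_{rr'}$ be the supremum over $x\in O_r$ of the probability that the first return to $O$ is in $O_{r'}$. Use Lemma \ref{lemLDP} for returns within $t_0/\eta$ steps, and the last display for later returns. Letting $t_0\to\infty$ gives
\[
\limsup_{\eta\to0}\eta\log p_{rr'}\le-\mathcal I(y_r,y_{r'})+2e_0(\delta).
\]

By \eqref{return}, the probability that $\hat X_1$ occurs after time $L^2$ is superexponentially small in $1/\eta$. Suppose that it occurs earlier and lies in $B_j$. Erase loops from the sequence of balls visited. This leaves distinct indices $r_0,\dots,r_q$ with $y_{r_0}=z_i$ and $y_{r_q}=z_j$, such that the transitions $r_0\to r_1,\dots,r_{q-1}\to r_q$ occur in order among the first $L^2$ returns to $O$. By a union bound and the strong Markov property, this has probability at most $L^{2Q}p_{r_0r_1}\cdots p_{r_{q-1}r_q}$. Now $\eta\log L\to0$, and $\mathcal I$ satisfies the triangle inequality. The claim follows with $e(\delta)=2Qe_0(\delta)$.
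\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For small $\eta$, the eigenvalues $\lambda_j$ do not depend on the choice of $\delta$ and $\alpha$. Indeed, two choices give nested spaces $\mathcal B_\alpha$, and by Theorem \ref{thm1}(a) the space $E$ of the smaller one is the space $E$ of the larger one. We may therefore let $\delta\to0$ after $\eta\to0$.

Fix $J$ with $|J|=\ell$, and let $\hat\tau$ be the number of steps that $\hat X$ needs to enter $B_J$. By \eqref{return}, $L\,\E_x\hat\tau\le\E_x\tilde\tau_J\le2L\,\E_x\hat\tau$.

If $F(J)=\infty$, some nonempty set of indices disjoint from $J$ has no outgoing arrow of finite cost. Lemma \ref{lemrates} then gives $\eta\log\sup_B\E_x\hat\tau\to\infty$. With \eqref{sandwich}, this settles the case $F_\ell=\infty$.

Let $F(J)<\infty$ and $x\in B_i$ with $i\notin J$. The lower bound in Lemma \ref{lemrates} shows that $\E_x\hat\tau<\infty$ for small $\eta$. For $j\notin J$, let $\mathcal G_j$ be the mean number of visits of $\hat X$ to $B_j$ before $\hat\tau$. Let $\hat p_{jj'}$ be the average of $\PP_y(\hat X_1\in B_{j'})$ over $y\in B_j$, weighted by the mean occupation measure of these visits. (If $\mathcal G_j=0$, take $y=z_j$.) These numbers obey the bounds of Lemma \ref{lemrates}, and
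\[
\mathcal G_{j'}=\delta_{ij'}+\sum_{j\notin J}\mathcal G_j\,\hat p_{jj'}\qquad(j'\notin J).
\]
So $\E_x\hat\tau=\sum_j\mathcal G_j$ is the mean hitting time of $J$ from $i$ for the finite chain with transition probabilities $\hat p$.

Give a forest the weight $\prod\hat p_{jj'}$ over its arrows, and let $\mathcal Z(J)$ be the total weight of the forests rooted at $J$. By \cite[Chapter 6, Lemma 3.4]{FW}, this mean hitting time is $\mathcal Z(J)^{-1}$ times the sum, over $j\notin J$, of the weights of the forests rooted at $J\cup\{j\}$ in which $i$ belongs to the tree of $j$. Hence
\[
\frac{\mathcal Z(J\cup\{i\})}{\mathcal Z(J)}\le\E_x\hat\tau\le\sum_{j\notin J}\frac{\mathcal Z(J\cup\{j\})}{\mathcal Z(J)} .
\]
Thus $\eta\log\tilde T_\ell$ is within $m\,e(\delta)+o(1)$ of
\begin{equation}\label{minmax}
\min_{|J|=\ell,\ F(J)<\infty}\ \max_{j\notin J}\big(F(J)-F(J\cup\{j\})\big).
\end{equation}

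Choosing $J$ with $F(J)=F_\ell$ shows that \eqref{minmax} is at most $\Delta_\ell$. Conversely, take an optimal forest rooted at any admissible $J$, and a forest of cost $F_{\ell+1}$ rooted at some $J'$ with $|J'|=\ell+1$. One tree of the second forest is disjoint from $J$; call its root $j$. Exchange, between the two forests, the arrows that start at the vertices of this tree. The second forest has no arrow entering or leaving the tree, so no cycle is created. We obtain forests rooted at $J\cup\{j\}$ and at $J'\setminus\{j\}$, with the same total cost. Therefore $F(J\cup\{j\})+F_\ell\le F(J)+F_{\ell+1}$, and \eqref{minmax} equals $\Delta_\ell$.

Now \eqref{sandwich} and $\delta\to0$ give the limit for the eigenvalues. The limit for $T_\ell$, with the original $\delta$, follows from Theorem \ref{thm1}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For each $i$, take the control from the lower bound in Lemma \ref{lemrates}, with $\vartheta=0$. By \eqref{cont} and compactness, there is $r>0$ with the following property. For small $\eta$, the chain from any $x\in B_i$ visits $B(z_j,\delta/4)$ within $t_0/\eta$ steps, provided that $a$ is within $r$ of the integrated control and $\sup|b|<r$. These two events are independent. The first has probability at least $e^{-C/\eta}$ by Mogulskii's theorem. The second has probability at least $1/2$ for $\beta\ge\beta_0$ by Doob's inequality.

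With Lemma \ref{lemtrap} we get $\PP_x(X_L\in B_j)\ge e^{-C/\eta}$ on $B$, where $C$ does not depend on $\beta$. By \eqref{return}, $T_1\le2Le^{C/\eta}$. Since $L+(\eps\eta)^{-1}\le C\eta^{-2}$, Theorem \ref{thm1}(c) gives the claim.
\end{proof}

\subsection{One-dimensional examples}

Let $d=1$. Let $U\in C^3$ be dissipative, with bounded $U''$, nondegenerate critical points and minima $z_1<\dots<z_m$. Take two equally likely batches with $(U^\pm)'=U'\pm\sigma$, where $\sigma>0$ is bounded and Lipschitz. Both assumptions then hold. Suppose that $\vartheta>0$, or that $\sigma>|U'|$ on $[z_1,z_m]$. On this interval let $p(x)$ be the nonzero root of
\[
\mathcal H(x,p):=-U'(x)p+\log\cosh(\sigma(x)p)+\vartheta p^2=0,
\]
with $p(x)=0$ where $U'(x)=0$. It is continuous and has the sign of $U'$. For $i<j$,
\begin{equation}\label{1d}
v_{ij}=\int_{z_i}^{z_j}p_+\,dx,\qquad v_{ji}=\int_{z_i}^{z_j}p_-\,dx .
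\end{equation}
Indeed, the running cost in \eqref{control} is at least $q\dot x-\mathcal H(x,q)$ for every real $q$. Taking $q=p_+(x)\mathbf 1_{[z_i,z_j]}(x)$ gives the lower bound on $v_{ij}$. On uphill stretches, the feedback $w_\pm\propto e^{\mp\sigma p}$, $u=\sqrt{2\vartheta}\,p$ attains equality and has velocity $\partial_p\mathcal H>0$. Downhill stretches are free, and critical points are crossed by \eqref{cheap}. The case of $v_{ji}$ is symmetric.

For comparison, the Langevin diffusion has spectral gap $e^{-\beta(h+o(1))}$, where $h$ is the critical depth of $U$ \cite{HKS,BGK}. On our scale its exponent is $h/\vartheta$.

\emph{Two wells: the minibatch accelerates mixing.} Let $m=2$ and $\vartheta>0$. Here $h$ is the smaller barrier. Away from critical points $|p|<|U'|/\vartheta$, so $\Delta_1=\min\{v_{12},v_{21}\}<h/\vartheta$.

\emph{Three wells: the minibatch can slow it down.} Let $\vartheta=1$, and let the barriers of $U$ for the moves $1\to2$, $2\to1$, $2\to3$, $3\to2$ be $2,2,3,10$. Then $h=3$. Take $\sigma$ large on most of the slope that rises from $z_2$ towards $z_1$, and small off this slope. By \eqref{1d} we can arrange that $v_{21}\le1/2$, while the other three costs fall by less than $1/10$. Then $F_1=v_{12}+v_{23}\ge4.8$ and $F_2=v_{21}$, so $\Delta_1\ge4.3>h$. The extra noise sends the chain back to $z_1$ before it can cross to $z_3$. This is a form of Landauer's blowtorch effect \cite{La}.

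\emph{The diffusion approximation of SGD has the wrong exponent.} Let $m=2$ and $\vartheta=0$, and let $\sigma>\max_{[z_1,z_2]}|U'|$ be constant. The equation $dX=-U'(X)dt+\sqrt\eta\,\sigma\,dW$ has exponent $2h/\sigma^2$. Since $\log\cosh t<t^2/2$ for $t\ne0$, formula \eqref{1d} gives $\Delta_1>2h/\sigma^2$.

\section{Conclusion}

For dissipative potentials with Lipschitz batch gradients, nondegenerate minima and excited strict saddles, we identified the slow spectrum of SGLD at small step size and low temperature, uniformly down to SGD. Mean hitting times determine each slow eigenvalue's distance to the unit circle up to a factor depending only on the number of minima. Under Assumption \ref{ass2} we found the exact exponents. We have not obtained Eyring--Kramers prefactors, treated degenerate minima, or tracked the dependence of $\eps_0$ on the dimension.

\appendix
\section{Missing Proofs}\label{app}

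\begin{proof}[Proof of Lemma \ref{lemV}]
Let $H_-\succeq0$ be the negative part of $H$. It is continuous, and $HH_-=-H_-^2$. The set $\mathcal K=\{|g|\le1\}$ is compact. For large $A$, choose a smooth symmetric matrix field $\Theta$ with $\|\Theta-H_-\|\le A^{-2}$ on $\mathcal K$. Then choose $r\in(0,1)$ such that $Ar\|\partial_e\Theta\|\le1/4$ on $\mathcal K$ for all unit vectors $e$. Finally choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r,\infty)$, and satisfies $|t\psi'(t)|\le A^{-2}$. This is possible because $\int_0^rdt/t=\infty$. Put
\[
V_1=U-\frac A2\,\psi(|g|)\;g\cdot\Theta g .
\]
Then $V_1\in C^2$, $|\nabla V_1|\le C|g|$, and
\[
g\cdot\nabla V_1=|g|^2-A\psi\,Hg\cdot\Theta g-\frac A2\psi\,g\cdot(\partial_g\Theta)g-\frac A2\psi'\,\frac{g\cdot Hg}{|g|}\,g\cdot\Theta g .
\]
Since $Hg\cdot H_-g\le0$, for large $A$ we get
\[
g\cdot\nabla V_1\ge\Big(1-\frac KA-\frac18-\frac{K(K+1)}{2A}\Big)|g|^2\ge\frac12|g|^2 .
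\]

At a critical point $\nabla^2V_1=H-AH\Theta H$. This is within $K^2/A\le1$ of $H-AH_-^3$, which gives (ii) for $V_1$. The saddles form a compact set. On it, $\tr(\Sigma H_-^3)$ and $\tr H_-^3$ are continuous, and positive by Assumption \ref{ass1}(c). So (iii) holds for $V_1$ when $A$ is large.

Outside $\mathcal K$ we have $V_1=U$, which tends to infinity. Take $V=\varphi(V_1)+\text{const}$, where $\varphi$ is smooth with $0\le\varphi'\le1$, $\varphi'=1$ up to $1+\sup_{B(0,R)}V_1$, and $\varphi'=0$ near $+\infty$. Then $\nabla V\cdot g\ge\varphi'(V_1)|g|^2/2\ge c|\nabla V|^2$, and (i)--(iii) hold.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemtrap}]
The moment bound follows by iterating
\[
\E\jp{X_1}^2=\jp x^2-2\eta\,x\cdot g+\eta^2\E|g^\xi|^2+2d\eta/\beta\le(1-\kappa\eta)\jp x^2+C\eta .
\]
Next let $|x-z_j|<2\delta$. Put $u=|x-z_j|^2/\eps$ and $h(x)=e^{au}$ with $a\in(0,1]$. Then $h(X_1)=h(x)e^\Xi$, where $\Xi=a(2(x-z_j)\cdot D+|D|^2)/\eps$. Since $|D|\le C\sqrt{\eta\eps}(1+|G|)$, we have $|\Xi|\le C(1+|G|+\eta|G|^2)$, and
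\[
\E\Xi\le a\eta(C-2\kappa_0u),\qquad\E[\Xi^2e^{|\Xi|}]\le Ca^2\eta(u+1).
\]
For small fixed $a$ this gives $\E h(X_1)\le h(x)+a\eta e^{au}(C-\kappa_0u)\le h(x)+C\eta$. By optional stopping, the exit probability in the lemma is at most $(e^{ar^2/\eps}+C\eta n)e^{-4ar^2/\eps}$. Take $c_0=3a\delta^2/16$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemM}]
The powers of $A$ have norm at most $2$, so its eigenvalues have modulus at most $1$. Each statement becomes weaker as $\gamma$ decreases. We therefore argue by contradiction along a sequence $\gamma\to0$, passing to subsequences freely.

(i) The idea is that of Dmitriev and Dynkin \cite{DD}. Counterexamples have $\lambda=e^{-u+iv}\to1$ with $v\ne0$ and $u=o(|v|)$. Every point of the unit circle is then a limit of powers of these eigenvalues. Normalize the eigenvector so that an entry of largest modulus equals $1$. Each $\lambda^n$ lies within $\gamma$ of the convex hull of the entries. In the limit, the convex hull of $m$ points of the closed unit disc contains the unit circle, which is impossible.

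(ii) Write the restrictions in orthonormal bases. Their powers are bounded by $2\sqrt m$ in the Euclidean norm. A limit is power bounded and has only the eigenvalue $1$, so it is the identity. Hence the conclusion holds far along the sequence.

(iii) A limit is a stochastic matrix with at least $m-\ell$ zero eigenvalues. Its eigenvalue $1$ has multiplicity at most $\ell$, so it has at most $\ell$ closed classes. Let $J$ have size $\ell$ and meet every closed class. From each state, the limit chain is in $J$ with positive probability at some time $q\in\{1,\dots,m\}$. By continuity, the same $J$ works far along the sequence.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AIMM1} W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
\bibitem{AIMM2} W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. arXiv:2503.16398.
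\bibitem{BM} P. G. Barrientos, D. Malicet. Mostly contracting random maps. arXiv:2412.03729.
\bibitem{Ber} N. Berglund. Reducing metastable continuous-space Markov chains to Markov chains on a finite set. arXiv preprint, 2023.
\bibitem{BGK} A. Bovier, V. Gayrard, M. Klein. Metastability in reversible diffusion processes II. \emph{J. Eur. Math. Soc.} 7, 2005.
\bibitem{BD} O. Brandi\`ere, M. Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.
\bibitem{BDM} N. Brosse, A. Durmus, E. Moulines. The promises and pitfalls of stochastic gradient Langevin dynamics. \emph{NeurIPS}, 2018.
\bibitem{DZ} A. Dembo, O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{DDB} A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48, 2020.
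\bibitem{DD} N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 10, 1946.
\bibitem{Eb} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{FW} M. I. Freidlin, A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{GHJY} R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem{HH} H. Hennion, L. Herv\'e. \emph{Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness}. Springer, 2001.
\bibitem{HKS} R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83, 1989.
\bibitem{HLLL} W. Hu, C. J. Li, L. Li, J.-G. Liu. On the diffusion approximation of nonconvex stochastic gradient descent. arXiv:1705.07562.
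\bibitem{Kifer} Y. Kifer. A discrete-time version of the Wentzell--Freidlin theory. \emph{Ann. Probab.} 18, 1990.
\bibitem{La} R. Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. \emph{Phys. Rev. A} 12, 1975.
\bibitem{LLW} L. Li, J.-G. Liu, Y. Wang. Geometric ergodicity of SGLD via reflection coupling. arXiv preprint, January 2023.
\bibitem{MMS} M. B. Majka, A. Mijatovi\'c, \L. Szpruch. Nonasymptotic bounds for sampling algorithms without log-concavity. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{SSJ} B. Shi, W. J. Su, M. I. Jordan. On learning rates and Schr\"odinger operators. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{SZ} D. Shirokoff, P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.
\bibitem{So} E. D. Sontag. \emph{Mathematical Control Theory}, 2nd ed. Springer, 1998.
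\bibitem{St} D. Steinsaltz. Locally contractive iterated function systems. \emph{Ann. Probab.} 27, 1999.
\bibitem{WT} M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.
\bibitem{Wen} A. D. Wentzell. On the asymptotics of eigenvalues of matrices with elements of order $\exp\{-V_{ij}/(2\varepsilon^2)\}$. \emph{Soviet Math. Dokl.} 13, 1972.
\bibitem{YBVE} L. Yu, K. Balasubramanian, S. Volgushev, M. A. Erdogdu. An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias. \emph{NeurIPS}, 2021.
\end{thebibliography}

\end{document}
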